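\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\As}{\mathcal{A}_{\rm s}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Privacy Amplification by Shuffling with Overlapping Clones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffling strengthens the privacy of locally randomized data. Feldman, McMillan and Talwar \cite{FMT23} stated a bound on this effect for every adaptive sequence of $\eps_0$-DP local randomizers, in terms of a single pair of multinomial distributions. Their errata restricts the bound to a subclass of randomizers and leaves the general case as a conjecture.

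We give a short proof of the bound in its original generality. The proof consists of a likelihood ratio identity and an elementary inequality for convex functions, followed by Blackwell's comparison theorem. The same identity gives a direct proof of the asymptotically optimal R\'enyi DP bound, with an explicit constant.
\end{abstract}

\section{Introduction}

In the shuffle model, $n$ users privatize their own data and the server learns the reports without learning who sent them \cite{BEM17}. If each report is $\eps_0$-differentially private (DP), the anonymous collection can enjoy a much stronger guarantee \cite{EFM19,CSU19}. The size of this gain determines how much noise the users must add, and so it is important to know it accurately.

Balle, Bell, Gasc\'on and Nissim \cite{BBGN19} bounded the gain using the \emph{privacy blanket}, the part of the output distribution common to all inputs. Feldman, McMillan and Talwar \cite{FMT21} obtained asymptotically optimal approximate DP bounds, even for adaptively chosen randomizers. Their argument extracts two distributions from the user whose data changes. Every other user samples from each of these with probability $1/(2e^{\eps_0})$, producing a \emph{clone}.

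The main reduction of their subsequent paper \cite[Theorem~3.1]{FMT23} raises this probability to $1/(e^{\eps_0}+1)$, nearly doubling the number of clones when $\eps_0$ is large. Its proof passes to an extremal randomizer using a lemma from \cite{YB18}, decomposes that randomizer into three parts, and builds an algorithm that simulates the shuffled output. The last step has an error. The errata retains the theorem for randomizers that admit a particular decomposition \cite[Theorem~7.1]{FMT23} and conjectures it for the rest. The gap and its effect on later work are discussed in \cite{SCW25,TL26}. We are not aware of an earlier proof of the general statement.

\subsection{Our contribution}

We prove \cite[Theorem~3.1]{FMT23} as first stated: for all $\eps_0$-DP local randomizers, with full adaptivity, and for every distance measure that satisfies data processing. The proof uses no extremal randomizers, no simulation algorithm and no case analysis.

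The idea is as follows. Let $Q^0,Q^1$ be the two distributions to be cloned, and let $p=1/(e^{\eps_0}+1)$. The clone argument needs the output density of every other user to be at least $pQ^0+pQ^1$. This is precisely the extra assumption in the errata. Local privacy guarantees only the lower bound $p\max\{Q^0,Q^1\}$. So each kind of clone does occur with probability $p$, but one report may have to serve as both. We show that such overlap is harmless. In the hockey-stick divergence the two kinds of clone appear with opposite signs inside a convex function. Overlap makes them cancel, and hence the disjoint case is the worst one.

We also give direct proofs of the two analytic bounds of \cite{FMT23}: the closed-form approximate DP bound (Theorem~\ref{thm:adp}) and the R\'enyi DP bound (Theorem~\ref{thm:rdp}). The latter treats all $\eps_0$ at once and needs no conversion from tail bounds to moments.

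Several ingredients come from earlier work. The decomposition into $Q^0,Q^1$ is due to Kairouz, Oh and Viswanath \cite{KOV15} and was applied to shuffling in \cite{FMT21}. The closest precursor of our reduction is \cite[Lemma~5.3]{BBGN19}, developed further in \cite{SCW25,TL26}. For a fixed randomizer, it reveals the users who do not sample from the blanket and bounds the divergence by the expected positive part of a sum. We use an adaptive version of this device, which resembles the analysis of random allocation in \cite{FS25}. Replacing summands one at a time under a convex function is a classical technique \cite{SS07}; see \cite{Aso26} for a recent use in local privacy. The step we add is to allow overlapping clones and to compare them with disjoint ones through inequality~\eqref{eq:convex}.

\section{Preliminaries}

We identify distributions with their densities and write $s_+=\max\{s,0\}$. For $\gamma>0$ and $\alpha>1$, the \emph{hockey-stick} and \emph{R\'enyi} divergences are
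\[
D_\gamma(P\|Q)=\int (P-\gamma Q)_+,\qquad
D^\alpha(P\|Q)=\frac1{\alpha-1}\ln \E_Q\big[(P/Q)^\alpha\big].
\]
The R\'enyi divergence is nondecreasing in $\alpha$, and $D^1$ is the KL divergence. A distance measure $D$ satisfies the \emph{data processing inequality} if $D(f(P)\|f(Q))\le D(P\|Q)$ for every randomized map $f$. Both divergences above do. We use the following classical converse; see \cite{KOV15} and \cite[Section~2]{FS25} for its formulation in differential privacy.

\begin{theorem}[Blackwell \cite{Bla53}]\label{thm:blackwell}
Let $B_0,B_1$ be distributions on a finite set and $S_0,S_1$ distributions on a standard Borel space. If $D_\gamma(S_0\|S_1)\le D_\gamma(B_0\|B_1)$ for all $\gamma>0$, then there is a randomized map $f$ with $f(B_0)=S_0$ and $f(B_1)=S_1$.
\end{theorem}

Datasets in $\cD^n$ are \emph{neighbors} if they differ in one entry. An algorithm is $(\eps,\delta)$-DP if $D_{e^\eps}$ is at most $\delta$ between its outputs on any two neighbors. A map $\cR$ on $\cD$ is an \emph{$\eps_0$-DP local randomizer} if $\cR(x)\le e^{\eps_0}\cR(x')$, as measures, for all $x,x'\in\cD$.

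Throughout, we fix algorithms $\cR^{(t)}:\cS^{(1)}\times\dots\times\cS^{(t-1)}\times\cD\to\cS^{(t)}$ for $t\in[n]$, such that $\cR^{(t)}(z_{1:t-1},\cdot)$ is an $\eps_0$-DP local randomizer for every history $z_{1:t-1}$. On input $x_{1:n}$, the \emph{shuffled algorithm} $\As$ draws a uniform permutation $\pi$, computes $z_t=\cR^{(t)}(z_{1:t-1},x_{\pi(t)})$ for $t=1,\dots,n$, and releases $z_{1:n}$. We write $R_t(x)$ for the density of $\cR^{(t)}(z_{1:t-1},x)$. \emph{Every density with a subscript $t$ may depend on $z_{1:t-1}$.}\footnote{Output spaces are standard Borel. The argument involves only $n+1$ inputs, and their output laws are mutually absolutely continuous. We take jointly measurable densities with respect to the law on one of these inputs. For finite output spaces one may simply read densities as probabilities and integrals as sums.}

When $\eps_0=0$ the output does not depend on the data, so we assume $\eps_0>0$ and set
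\[
r=e^{\eps_0},\qquad p=\frac1{r+1}.
\]

\section{A Short Analysis of Privacy Amplification by Shuffling}\label{sec:main}

We first define the comparison pair. Let $C\sim\Bin(n-1,2p)$ and, given $C$, let $A\sim\Bin(C,1/2)$. Let $B_0$ be the law of $(A+1,C-A)$ and $B_1$ the law of $(A,C-A+1)$. For $b\in\{0,1\}$ define the mixture
\[
P_b=rp\,B_b+p\,B_{1-b}.
\]
Thus $P_0$ is the law of $(A+\Delta,C-A+1-\Delta)$ and $P_1$ that of $(A+1-\Delta,C-A+\Delta)$, where $\Delta$ is an independent Bernoulli variable with mean $e^{\eps_0}/(e^{\eps_0}+1)$. This is the pair in \cite[Theorem~3.1]{FMT23}.

\begin{theorem}\label{thm:main}
For any neighbors $X_0,X_1\in\cD^n$ there is a randomized map $f$ such that $f(P_b)$ is distributed as $\As(X_b)$ for both $b\in\{0,1\}$. Consequently, every distance measure $D$ that satisfies the data processing inequality obeys
\[
D(\As(X_0)\|\As(X_1))\le D(P_0\|P_1).
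\]
\end{theorem}

As a consequence we recover \cite[Theorem~3.2]{FMT23} for all local randomizers, with slightly smaller constants. The calculation is in Appendix~\ref{app:adp}.

\begin{theorem}\label{thm:adp}
If $\delta\in(0,1]$ and $\eps_0\le\ln\big(\frac{n}{8\ln(2/\delta)}-1\big)$, then $\As$ is $(\eps,\delta)$-DP for
\[
\eps=\ln\left(1+(e^{\eps_0}-1)\left(\frac{4\sqrt{2\ln(2/\delta)}}{\sqrt{(e^{\eps_0}+1)n}}+\frac2n\right)\right).
\]
\end{theorem}

It is convenient to describe $B_0$ and $B_1$ by their likelihood ratios. Draw $n$ independent symbols, equal to $0,1,2$ with probabilities $p,p,1-2p$. Let $K_0,K_1$ count the $0$s and $1$s, and let $\mu$ be the law of $(K_0,K_1)$. Comparing multinomial coefficients gives
\begin{equation}\label{eq:ideal}
B_b(k_0,k_1)=\frac{k_b}{np}\,\mu(k_0,k_1),
\qquad\text{and hence}\qquad
D_\gamma(B_0\|B_1)=\frac1{np}\,\E(K_0-\gamma K_1)_+ .
\end{equation}
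We will derive the same formula for the shuffled algorithm, with $K_0,K_1$ replaced by fractional counts that may overlap. The following lemma compares the two.

\begin{lemma}[Disjoint clones are the worst case]\label{lem:convex}
Let $(U_t^0,U_t^1)_{t\in[n]}$ be a $[0,1]^2$-valued process adapted to a filtration $(\mathcal F_t)$, with $\E[U_t^b\mid\mathcal F_{t-1}]=p$ for all $t$ and $b$. Then for every $\gamma>0$,
\[
\E\Big(\sum_{t=1}^n (U_t^0-\gamma U_t^1)\Big)_+\le \E(K_0-\gamma K_1)_+ .
\]
\end{lemma}

\begin{proof}
For every convex $\phi:\mathbb R\to\mathbb R$ and all $u,v\in[0,1]$,
\begin{equation}\label{eq:convex}
\phi(u-\gamma v)\le u\,\phi(1)+v\,\phi(-\gamma)+(1-u-v)\,\phi(0),
\end{equation}
even when $u+v>1$. Indeed, affine functions give equality, so after subtracting a supporting line at $0$ we may assume $\phi\ge0$ and $\phi(0)=0$. Since $u-\gamma v$ lies between $-\gamma v$ and $u$,
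\[
\phi(u-\gamma v)\le\phi(u)+\phi(-\gamma v)\le u\,\phi(1)+v\,\phi(-\gamma).
\]

Let $\xi_1,\dots,\xi_n$ be independent of each other and of $\mathcal F_n$, and equal to $1,-\gamma,0$ with probabilities $p,p,1-2p$. Taking conditional expectations in \eqref{eq:convex} gives $\E[\phi(U_t^0-\gamma U_t^1)\mid\mathcal F_{t-1}]\le\E\,\phi(\xi_t)$. Apply this to
\[
\phi(s)=\E_\xi\Big(\sum_{i<t}(U_i^0-\gamma U_i^1)+s+\sum_{i>t}\xi_i\Big)_+,
\]
which is convex and determined by $\mathcal F_{t-1}$. It shows that, for $t=n,n-1,\dots,1$ in turn, replacing the $t$-th summand by $\xi_t$ does not decrease the expected positive part. Finally, $\sum_t\xi_t$ is distributed as $K_0-\gamma K_1$.
\end{proof}

We now turn to the algorithm. By symmetry we may write $X_b=(x_1^b,x_2,\dots,x_n)$. Define
\[
Q_t^b=\frac{rR_t(x_1^b)-R_t(x_1^{1-b})}{r-1}.
\]
This integrates to $1$ and is nonnegative by local privacy, so it is a probability density. Substitution gives
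\begin{equation}\label{eq:mix}
R_t(x_1^b)=rp\,Q_t^b+p\,Q_t^{1-b}.
\end{equation}
Applying local privacy twice more, we get for every $i\ge2$
\begin{equation}\label{eq:clone}
p\,Q_t^b\le\frac{rR_t(x_1^b)-R_t(x_1^b)/r}{r^2-1}=\frac{R_t(x_1^b)}r\le R_t(x_i).
\end{equation}
Let $S_b$ be the output law of $\As$ when user~1, in whichever round $t$ she is placed, samples from $Q_t^b$. The other users behave as before.

\begin{lemma}\label{lem:reduction}
For every $\gamma>0$, $D_\gamma(S_0\|S_1)\le D_\gamma(B_0\|B_1)$.
\end{lemma}

\begin{proof}
Put $\omega_t=p\max\{Q_t^0,Q_t^1\}$. By \eqref{eq:clone}, the remainder $\ell_{t,i}=R_t(x_i)-\omega_t$ is nonnegative. Its mass $1-\int\omega_t$ does not depend on $i$.

Attach a label $c_t\in\{\star,2,\dots,n\}$ to each report. User~1 always uses the label $\star$. In round $t$, a user $i\ge2$ emits $(z,\star)$ with density $\omega_t(z)$ and $(z,i)$ with density $\ell_{t,i}(z)$. Let $T_b$ be the law of the labelled sequence. Erasing the labels turns $T_b$ into $S_b$.

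We compare $T_b$ with a process $T$ in which user~1 takes no part. Suppose that $m$ of the labels $2,\dots,n$ are still unused at round $t$. Then $T$ emits $(z,\star)$ with density $\omega_t(z)$, and emits $(z,i)$ with density $\ell_{t,i}(z)/m$ for each unused $i$. If $m=0$, which is possible only in round $n$, the leftover mass goes to a dummy symbol $\bot$. Define
\[
U_t^b=\frac{p\,Q_t^b(z_t)}{\omega_t(z_t)}\quad\text{if $c_t=\star$ (with $0/0=0$)},\qquad U_t^b=0\quad\text{otherwise}.
\]
Then $U_t^b\in[0,1]$. Under $T$, its expectation given the first $t-1$ rounds is $\int pQ_t^b=p$.

Fix a sequence $\tau=(z_t,c_t)_{t\in[n]}$ with $k$ labels other than $\star$, all distinct. By construction,
\[
T(\tau)=\frac1{(n-1)(n-2)\cdots(n-k)}\prod_{t:\,c_t=\star}\omega_t(z_t)\prod_{t:\,c_t\ne\star}\ell_{t,c_t}(z_t).
\]
To compute $T_b(\tau)$, condition on $\pi(j)=1$. For $\tau$ to occur we need $c_j=\star$, and we need $\pi(t)=c_t$ in the $k$ rounds with $c_t\neq\star$. When $c_j=\star$, the latter event has conditional probability $1/((n-1)\cdots(n-k))$. Given any such $\pi$, the density of $\tau$ is the product of the $\omega$'s and $\ell$'s above, except that $\omega_j(z_j)$ is replaced by $Q_j^b(z_j)=\omega_j(z_j)U_j^b/p$. Averaging over $j$ yields
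\begin{equation}\label{eq:real}
T_b(\tau)=\frac{\sum_{j=1}^nU_j^b}{np}\;T(\tau).
\end{equation}
Both sides also vanish on sequences with a repeated label from $\{2,\dots,n\}$, and on sequences ending in $\bot$, which under $T$ contain no $\star$. Now data processing, \eqref{eq:real}, Lemma~\ref{lem:convex} and \eqref{eq:ideal} give
\[
D_\gamma(S_0\|S_1)\le D_\gamma(T_0\|T_1)
=\frac1{np}\,\E_T\Big(\sum_{t}(U_t^0-\gamma U_t^1)\Big)_+
\le D_\gamma(B_0\|B_1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:blackwell}, some randomized map $f$ sends $B_b$ to $S_b$ for both $b$. User~1 reports exactly once, and the weights in \eqref{eq:mix} depend on neither the round nor the history. Hence the law of $\As(X_b)$ is $rp\,S_b+p\,S_{1-b}=f(P_b)$.
\end{proof}

\section{A Direct Bound for R\'enyi DP}\label{sec:rdp}

The next theorem is \cite[Corollary~4.3]{FMT23} with an explicit constant. It covers the range of orders originally claimed there, which the errata halves. As in \cite{GDD21}, we expand the moment of the likelihood ratio around $1$ and treat separately the rare event that there are few clones.

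\begin{theorem}\label{thm:rdp}
For any neighbors $X_0,X_1$ and any $1\le\alpha\le\frac{n}{16\eps_0e^{\eps_0}}$,
\[
D^\alpha(\As(X_0)\|\As(X_1))\le 32\,\alpha\,(1-e^{-\eps_0})^2\,\frac{e^{\eps_0}}n .
\]
\end{theorem}

Put $Y=K_0+rK_1$ and $W=(r-1)(K_0-K_1)$. By \eqref{eq:ideal},
\begin{equation}\label{eq:ratio}
P_1=\frac Yn\,\mu,\qquad \Lambda:=\frac{P_0}{P_1}=1+\frac WY\in[1/r,r]\quad\text{when }Y>0,
\end{equation}
and both $P_0$ and $P_1$ vanish when $Y=0$. We need two standard estimates under $\mu$:
\begin{equation}\label{eq:tails}
\E\,e^{\lambda(K_0-K_1)}\le e^{2np\lambda^2}\quad(|\lambda|\le1),\qquad\qquad \Pr[Y<n/2]\le e^{-3n/(20r)}.
\end{equation}
The first holds because the expectation equals $(1+2p(\cosh\lambda-1))^n$ and $\cosh\lambda-1\le\lambda^2$. For the second, $Y/r$ is a sum of independent $[0,1]$-valued variables with total mean $n/r$. The multiplicative Chernoff bound therefore gives $(2/e)^{n/(2r)}\le e^{-3n/(20r)}$.

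\begin{proof}[Proof of Theorem~\ref{thm:rdp}]
Let $\beta=\max\{\alpha,2\}\le2\alpha$ and $\rho=(r-1)^2/(rn)$. Let $h(x)=x^\beta-1-\beta(x-1)$. Since $\E_{P_1}\Lambda=1$,
\[
\E_{P_1}\Lambda^\beta=1+\E_\mu\Big[\frac Yn\,h(\Lambda)\Big],
\]
where the integrand is $0$ when $Y=0$. We split the expectation according to whether $Y\ge n/2$.

Suppose $Y\ge n/2$. The function $\psi(s)=e^s-1-s$ is convex and nonnegative, with $\psi(0)=0$. Using $x^\beta\le e^{\beta(x-1)}$ and then convexity,
\[
\frac Yn\,h(\Lambda)\le\frac Yn\,\psi\Big(\frac{\beta W}Y\Big)\le\frac12\,\psi\Big(\frac{2\beta W}n\Big).
\]
Take $\lambda=2\beta(r-1)/n$, which is at most $(1-e^{-\eps_0})/(4\eps_0)\le1$. Since $\E_\mu W=0$, \eqref{eq:tails} bounds the contribution of this case by $\frac12(e^{2np\lambda^2}-1)\le\frac12(e^{8\beta^2\rho}-1)$.

Suppose $0<Y<n/2$. Taylor's theorem on $[1/r,r]$ gives $h(\Lambda)\le\frac12\beta^2r^{\beta-2}(r-1)^2$, and the assumption on $\alpha$ gives $r^\beta\le e^{n/(8r)}$. By \eqref{eq:tails}, this case contributes at most
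\[
\frac{\beta^2(r-1)^2}{4r^2}\,e^{-n/(40r)}\le\frac{\beta^2(r-1)^2}{4r^2}\cdot\frac{16r}n=4\beta^2\rho\le\frac12\big(e^{8\beta^2\rho}-1\big),
\]
where we used $e^{-s}\le1/(es)$ and $40/e<16$.

Together, the two cases give $\E_{P_1}\Lambda^\beta\le e^{8\beta^2\rho}$. Hence
\[
D^\alpha(P_0\|P_1)\le D^\beta(P_0\|P_1)\le\frac{8\beta^2\rho}{\beta-1}\le32\alpha\rho,
\]
and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{A Limitation for Specific Randomizers}

The original route to Theorem~\ref{thm:main} was a finer statement, \cite[Lemma~3.5]{FMT23}, whose proof the errata withdraws. We bypass that statement, and we note here that it is false in general.

Consider $k$-ary randomized response with $k\ge4$, which outputs its input with probability $r/(r+k-1)$ and each other value with probability $1/(r+k-1)$. Take $X_0=(1,3)$ and $X_1=(2,3)$. The lemma would bound the KL divergence between the shuffled outputs by the KL divergence between their counts of $1$s and $2$s. The outputs $\{1,3\}$ and $\{1,4\}$ have the same counts, but their likelihood ratios are $(r^2+1)/(r+1)$ and $(r+1)/2$. These differ for $r>1$. By the equality case of the log-sum inequality, passing to the counts strictly decreases the KL divergence, contradicting that bound. The same example refutes the original form of \cite[Theorem~5.2]{FMT23}. It does not affect the replacements given in the errata.

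\appendix

\section{Proof of Theorem~\ref{thm:adp}}\label{app:adp}

The hypothesis says that $np\ge8\ln(2/\delta)$. In particular $n\ge r+1$, so $(n-1)/r\ge np$. A sample from $P_0$ is obtained by adding $1$ to one coordinate of $(K_0',K_1')=(A,C-A)$, and this pair satisfies \eqref{eq:tails} with $n-1$ in place of $n$.

Let $s=\sqrt{8np\ln(2/\delta)}$ and $\lambda=s/(4np)\le1/4$. Then
\[
\Pr[K_0'-K_1'>s]\le e^{2np\lambda^2-\lambda s}=\frac\delta2,
\qquad
\Pr\Big[K_0'+rK_1'<\frac{n-1}2\Big]\le e^{-np/8}\le\frac\delta2 .
\]
Outside these two events, the sample satisfies $W\le(r-1)(s+1)$ and $Y\ge n/2$. By \eqref{eq:ratio}, it then has $\Lambda\le1+2(r-1)(s+1)/n=e^\eps$. Therefore
\[
D_{e^\eps}(P_0\|P_1)\le\Pr_{P_0}[\Lambda>e^\eps]\le\delta,
\]
and Theorem~\ref{thm:main} transfers this bound to every ordered pair of neighbors. \qed

\end{document}
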